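# Stochastic Frank-Wolfe for Doubly Nonnegative Programming: What the Feasibility Gap Certifies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy conditional gradient methods handle doubly nonnegative matrices by splitting: the iterates stay positive semidefinite, and their negative entries are penalized in Frobenius norm. We determine what the resulting feasibility gap certifies. A unit-trace positive semidefinite matrix with gap $\varepsilon$ is within Frobenius distance $\mathcal O(1/\sqrt{\log(1/\varepsilon)})$ of the feasible set in every dimension, and this is sharp. The dimension-free rate of the stochastic homotopy method in absolute objective error is consequently $\Theta(1/\sqrt{\log k})$. On the clustering SDP it is $\Theta(1/\log k)$. We then remove this barrier by learning one smoothing weight per row. The new projection-free method uses one sample per iteration and returns an exactly feasible $n\times n$ matrix with expected error $\mathcal O(\log^{3/2}(nk)/\sqrt k)$.

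## 1 Introduction

Let $\Delta=\{X\in\mathbb S^n_+:\operatorname{tr}X=1\}$. Our subject is the stochastic doubly nonnegative program

$$
\underset{X\in\mathcal D}{\text{minimize}}\quad F(X):=f(X)+g(AX),\qquad \mathcal D:=\{X\in\Delta: X\ge0\text{ entrywise}\}. \tag{P}
$$

The data are as follows:

▷ $f=\mathbb E f(\cdot,\omega)$ is convex and $L_f$-smooth on $\Delta$, and we observe unbiased gradients $\nabla f(X,\omega)$.

▷ $A$ is a linear map into a Euclidean space.

▷ $g$ is convex and $L_g$-Lipschitz, with an easy proximal operator. It may be absent.

Locatello, Yurtsever, Fercoq and Cevher [1] introduced the stochastic homotopy conditional gradient method (SHCGM). They single out the intersection of the semidefinite cone and the orthant as an important application of splitting. (They call it the completely positive cone; we use the name doubly nonnegative.) Their method minimizes linear functions over $\Delta$ and drives the *feasibility gap* $\|X_-\|_F$ to zero at a polynomial rate. Here $X_-=\max(-X,0)$ entrywise.

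This gap is the distance to the orthant. We ask what it says about the distance to $\mathcal D$ when $n$ is large. Our contributions are the following:

▷ We find the sharp dimension-free error bound for $\mathcal D$ in every Schatten norm. It is logarithmic in the gap.

▷ We prove matching upper and lower bounds on the dimension-free rate of SHCGM. The lower bound holds even if the smoothing parameter is tuned to the dimension and the number of iterations.

▷ We give a projection-free method for (P) with exactly feasible output and an iteration count polylogarithmic in $n$. The bounds known for Euclidean splitting grow almost linearly in $n$.

### 1.1 Motivation: The Size of the Dual Solution

An infeasible iterate can have an objective value far below the optimum $f^\star$. The analysis in [1] controls this through a dual solution $y^\star$:

$$
f(X)-f^\star\ge-\|y^\star\|_F\,\|X_-\|_F\qquad(X\in\Delta). \tag{1}
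$$

The norm of $y^\star$ is treated as a constant. We show that it can be of order $\sqrt{n/\log n}$ for a linear objective of unit Frobenius norm, and that this loss is visible in the iterates themselves.

**Example: Clustering.** Let $D$ contain the squared distances between $n$ points of a Euclidean set of diameter at most one. Put $\mathbf e=\mathbf 1/\sqrt n$. After normalization, the Peng–Wei relaxation [2] with $2\le q\le n$ clusters is

$$
\underset{X\in\mathcal D}{\text{minimize}}\quad f(X)=\frac qn\langle D,X\rangle\quad\text{subject to}\quad qX\mathbf e=\mathbf e. \tag{2}
$$

This is the leading example in [1], and the logarithmic barrier already appears in it with three clusters.

### 1.2 Notation and Preliminaries

We write $\|\cdot\|_{(s)}$ for the Schatten $s$-norm. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Smoothness and $\|A\|$ refer to the Frobenius norm, in which $\Delta$ has diameter at most $\sqrt2$.

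**Homotopy methods.** To minimize $f$ over $\Delta$ subject to $AX\in\mathcal K$, put $\varphi(X)=\frac12\operatorname{dist}(AX,\mathcal K)^2$ and iterate

$$
U_t\in\arg\min_{U\in\Delta}\langle d_t+\beta_t^{-1}\nabla\varphi(X_t),U\rangle,\qquad X_{t+1}=X_t+\eta_t(U_t-X_t), \tag{3}
$$

with $\eta_t=\alpha/(t+\alpha-1)$ and $\beta_t=\beta_0/\sqrt{t+\alpha-1}$.

SHCGM takes $\alpha=9$ and a weighted average $d_t$ of stochastic gradients. The deterministic method HCGM [3] takes $\alpha=2$ and $d_t=\nabla f(X_t)$. For $f=\langle C,\cdot\rangle$ with exact gradients, both have $d_t=C$ for all $t$.

**Smooth gap.** Suppose the gradient noise has Frobenius variance at most $\sigma^2$. Theorem 9 of [1] states that SHCGM satisfies

$$
\mathbb E\big[f(X_{k+1})+\beta_k^{-1}\varphi(X_{k+1})\big]-f^\star\le C_0k^{-1/3}, \tag{4}
$$

where $C_0$ depends only on $L_f,\sigma,\beta_0$ and $\|A\|$.

**Splitting.** For (P) without $g$, we use $AX=X$ and take $\mathcal K$ to be the orthant. For (2), we use $AX=(X,qX\mathbf e)$ and the product of the orthant with $\{\mathbf e\}$.

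## 2 What the Feasibility Gap Certifies

**Theorem 1 (Sharp error bound).** *Let $0<\varepsilon<1$, $\ell=\log(1/\varepsilon)$ and $1\le s\le\infty$.*

*(i) Every $X\in\Delta$ with $\|X_-\|_F\le\varepsilon$ satisfies*
$$
\min_{Y\in\mathcal D}\|X-Y\|_{(s)}\le\min\Big\{\frac{11}{\ell^{1-1/s}},\ 2\sqrt n\,\varepsilon\Big\}.
$$

*(ii) If $\varepsilon\le1/10$ and $n\ge2\varepsilon^{-2}$, then some $X\in\Delta$ with $\|X_-\|_F\le\varepsilon$ satisfies*
$$
\min_{Y\in\mathcal D}\|X-Y\|_{(s)}\ge\frac1{144\,\ell^{1-1/s}}.
$$

*Proof sketch.* By Perron–Frobenius, an optimal multiplier for $X\ge0$ is bounded in spectral norm. We compress it by a nonnegative averaging matrix that almost preserves the objective and has dimension-free trace (Lemma 5). For (ii), we build a matrix from a binary code so that its negative entries lie on a perfect matching (Lemma 6). ∎

The modulus is thus $1/\ell$ in spectral norm and $1/\sqrt\ell$ in Frobenius norm. In nuclear norm the gap certifies nothing uniformly in $n$.

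**Theorem 2 (Dimension-free rate of SHCGM).** *Apply SHCGM to the splitting of (P) without $g$.*

*(i) Suppose $\|\nabla f\|_F\le1$ on $\Delta$. There is a constant $C_1$, depending only on $L_f,\sigma,\beta_0$, such that for all $n$ and all $k\ge2$,*
$$
\mathbb E\min_{Y\in\mathcal D}\|X_{k+1}-Y\|_F+\mathbb E|f(X_{k+1})-f^\star|\le\frac{C_1}{\sqrt{\log k}}.
$$

*(ii) There is an absolute constant $c_1>0$ with the following property. For all $k\ge100$, $n\ge2k$ and $\beta_0>0$, some $f=\langle C,\cdot\rangle$ with $\|C\|_F=1$ gives*
$$
|f(X_{k+1})-f^\star|\ge\frac{c_1}{\sqrt{\log k}},
$$
*with exact gradients and $X_1=I/n$. The same holds for HCGM.*

*Proof sketch.* Part (i) combines (4) with Theorem 1. Part (ii) has two regimes. With a mild penalty, the iterates compete with the infeasible matrix of Lemma 6 and fall below $f^\star$. With a stiff penalty, they alternate between two atoms and miss the optimum. ∎

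Guaranteeing a small absolute error $\delta$ therefore takes $\min\{\Omega(n),\exp(\Omega(\delta^{-2}))\}$ iterations.

**Theorem 3 (Clustering).** *Fix $q,\sigma,\beta_0$ and apply SHCGM to (2). Then $\mathbb E|f(X_{k+1})-f^\star|=\mathcal O(1/\log k)$, uniformly over $n$ and the data. For $q=3$ and every $k\ge100$, there is a data set of fewer than $2k$ points on which, with exact gradients,*
$$
f^\star-f(X_{k+1})\ge\frac1{24\lceil\log_2k\rceil}-\frac{121}{\beta_0\sqrt k}.
$$

*Proof sketch.* The matrix $D/n$ has bounded nuclear norm, so the spectral case of Theorem 1 applies. The hard data set consists of the codewords of Lemma 6. ∎

**Remark (Relation to the known rates).** These results agree with the polynomial rates in [1]. For fixed $n$, those rates eventually take over. In the worst case they do so only after order $n$ iterations.

## 3 Row-Weighted CGM

There is a better certificate of near-feasibility. If $X\in\Delta$ and $X+zz^\top\ge0$, then normalizing $X+zz^\top$ gives a point of $\mathcal D$ within nuclear distance $2\|z\|^2$ of $X$. Our method learns such a vector $z$, and uses $z_iz_j$ as the smoothing scale for entry $(i,j)$.

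The method replaces linear minimization by a softened oracle of comparable cost. Given a symmetric $V$, put

$$
M=\frac{\exp(-V)}{\operatorname{tr}\exp(-V)},\qquad W=M^{1/2}\Gamma\Gamma^\top M^{1/2},
$$

where $\Gamma$ is an $n\times6$ standard Gaussian matrix. The oracle $\operatorname{atom}(V)$ returns $W/\operatorname{tr}W$, with the law of $\Gamma$ reweighted by the density $\operatorname{tr}W/6$. The atom lies in $\Delta$ and has rank at most six. Appendix D samples it using only products of $V$ with vectors.

**Assumption (Spectral second moment).** On $\Delta$ we have $\mathbb E\|\nabla f(X,\omega)\|^2\le G_f^2$. We set $G=G_f+\|A\|L_g$.

The bounded variance assumption of [1] implies this with $G_f^2=\sigma^2+\max_\Delta\|\nabla f\|_F^2$.

> **Algorithm 1 (Row-weighted CGM)**
>
> **Input:** the number of iterations $k$.
>
> Set $p=\max\{16,\lceil2\log_2(nk)\rceil\}$, $\gamma=1/(81G\sqrt{pk})$ and $\beta=\|A\|/(L_g\sqrt k)$.
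>
> Initialize $X_1=I/n$, $S=V=0$ and $z=\mathbf e$.
>
> **For** $t=1,\dots,k$:
>
> 1. Set $(N_t)_{ij}=(S_-)_{ij}^{\,p-1}/(z_iz_j)^p$.
> 2. Set $v_t=\nabla f(X_t,\omega_t)+\beta^{-1}A^\top(AX_t-\operatorname{prox}_{\beta g}(AX_t))$. Omit the second term if $g$ is absent.
> 3. Draw $U_t=\operatorname{atom}(V)$. Set $X_{t+1}=X_t+(U_t-X_t)/t$ and $S\leftarrow S+U_t$.
> 4. With $a_i=(U_t)_{ii}$, set $y_{t,i}=pa_i/(z_i^2+pa_i)$, and then $z_i^2\leftarrow z_i^2+pa_iy_{t,i}$.
> 5. For $i=1,\dots,n$ in order, set $z_i\leftarrow\max\big\{z_i,\ \big(\sum_{j\ne i}(S_-)_{ij}^pz_j^{-p}\big)^{1/(p+2)}\big\}$.
> 6. Set $B_t=20p\operatorname{Diag}(y_t)-N_t$ and $V\leftarrow V+\gamma(v_t+4GB_t)$.
>
> **Output:** $Y=(S+2zz^\top)/(k+2\|z\|^2)$.

**Theorem 4 (Exact feasibility at a near-optimal rate).** *The output of Algorithm 1 always lies in $\mathcal D$, and*
$$
\mathbb EF(Y)-F^\star\le\frac{162\,G\,p^{3/2}}{\sqrt k}+\frac{L_f\,p}{k}.
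$$

*Proof sketch.*
(i) Step 5 maintains a row condition that gives $\|N_t\|\le2$ and $S+2zz^\top\ge0$.
(ii) The growth of $\|z\|^2$ is controlled by a linear term and an error that involves only the diagonal of $U_t$ (Lemma 10).
(iii) The term $\operatorname{Diag}(y_t)$ charges this error to the oracle, while a fixed feasible matrix pays only $\widetilde{\mathcal O}(\sqrt k)$ in total.
(iv) The regret bound for matrix multiplicative weights completes the proof. ∎

**Remark (Cost and optimality).** Apart from evaluating $v_t$, an iteration takes $\mathcal O(n^2)$ operations and an expected $\widetilde{\mathcal O}(k^{1/4})$ matrix-vector products. This matches the Lanczos cost per iteration in [5]. For bounded $G$ and $L_f$, accuracy $\delta$ thus takes $\widetilde{\mathcal O}(\delta^{-2})$ samples and $\widetilde{\mathcal O}(n^2\delta^{-5/2})$ further operations. The exponent $1/2$ is optimal for $k$ samples, since (P) with $n=2$ contains the problem of deciding the bias of a coin.

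**Remark (Further constraints).** A constraint $AX\in\mathcal K$ can be imposed by the exact penalty $g=\nu\operatorname{dist}(\cdot,\mathcal K)$. The weight $\nu$ needs to exceed only the norm of the multiplier of that constraint. The multiplier of $X\ge0$ no longer appears.

## 4 Related Works

Quadratic-penalty conditional gradient methods were developed in [3] and extended to augmented Lagrangians in [4, 5]. After SHCGM, Vladarean et al. [6] treated sampled constraints. Akhtar and Rajawat [7] and Dresdner et al. [8] improved both rates of [1] to $\mathcal O(k^{-1/2})$ through better gradient estimators. All these works measure infeasibility by the Euclidean distance to $\mathcal K$, so Theorem 1 describes what their feasibility guarantees imply for $\mathcal D$. Tepper et al. [9] also applied conditional gradients to (2), within a method of multipliers.

| Method | Objective | Iteration bound for absolute error $\delta$ | Output in $\mathcal D$ |
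|---|---|---|---|
| HCGM [3] | deterministic | $\widetilde\Theta(n/\delta^2)$ | No |
| H-SAG-CGM [8] | finite sum | $\widetilde\Omega(n/\delta^2)$ | No |
| SHCGM [1] | stochastic | $\widetilde\Omega(n/\delta^2)$ | No |
| **Algorithm 1** | stochastic | $\mathcal O(\log^3(n/\delta)/\delta^2)$ | Yes |

*Table 1: Normalized instances of (P) without $g$. The first three rows evaluate the published guarantees through (1), with the best $\beta_0$ and the worst-case dual norm from Appendix A.*

Error bounds for semidefinite systems go back to Sturm [10]. The closest result to Theorem 1 that we know is due to Lourenço [11], who treats feasibility problems over the doubly nonnegative cone. The constants there depend on the instance. We know of no earlier bound for $\mathcal D$ that is uniform in the dimension.

Our proofs borrow several ideas. Grouping rows by quantized spectral coordinates is in the spirit of weak regularity [12] and of the rounding scheme of Raghavendra and Steurer [13]. The random shift in Lemma 5 is classical dithering [14]. Lemma 6 uses a random small-bias set, as in [15]. Lemma 8 adapts the scale-and-correct rounding of Altschuler, Weed and Rigollet [16].

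Algorithm 1 builds on matrix multiplicative weights [17] and on its constant-rank sketches, particularly that of Carmon et al. [18]. Lee and Padmanabhan [19] used matrix multiplicative weights to solve SDPs with diagonal constraints in nearly linear time. In their problem the scale of each row is prescribed, whereas ours must be learned. Step 4 is modeled on diagonal AdaGrad [20], and querying gradients at the running average follows [21].

## 5 Conclusions

Uniformly in the dimension, the Euclidean feasibility gap gives only logarithmic control over doubly nonnegative feasibility, and SHCGM attains exactly that rate. Learned row weights restore the rate $k^{-1/2}$ up to logarithms and give exact feasibility.

Our results are theoretical, and we have not optimized the constants. The lower bound in Theorem 2 allows $\beta_0$ to depend on $n$, $k$ and $\|C\|_F$, but not otherwise on $C$. We do not know whether the logarithms in Theorem 4 can be removed for gradients bounded in Frobenius norm.

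## Appendix A: The Error Bound

**Lemma 5 (Nonnegative averaging).** *Let $C$ be symmetric with $\|C\|_*\le1$, and let $\delta>0$. There is an entrywise nonnegative matrix $K$ with*
$$
0\preceq K\preceq I,\qquad\operatorname{tr}K\le\exp(3/\delta),\qquad\|C-KCK\|\le3\delta.
$$

*Proof.* Write $C=U\Lambda U^\top+E$ with $\|E\|\le\delta$. Here $U$ has $r$ orthonormal columns, and the diagonal matrix $\Lambda$ holds the eigenvalues with $|\lambda_j|>\delta$. If $r=0$, take $K=0$.

Otherwise let $u_i\in\mathbb R^r$ be the rows of $U$. Set $w_i=\|u_i\|/\sqrt r$ and $\phi_i=\Lambda u_i/w_i$, with $\phi_i=0$ if $w_i=0$. Then $\sum_iw_i^2=1$. Each $\phi_i$ lies in the ellipsoid $\mathcal E=\sqrt r\,\Lambda\mathbb B$, where $\mathbb B$ is the unit ball.

Tile $\mathbb R^r$ by cubes of side $\delta$, with a uniformly random shift. Let $c_i$ be the center of the cube containing $\phi_i$. Group the indices by cube, and let $P$ be the orthogonal projector onto the span of the restrictions of $w$ to the groups. These vectors are nonnegative and have disjoint supports, so $P\ge0$ entrywise. Put $K=\mathbb EP$.

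*Trace.* A cube meeting $\mathcal E$ lies in $\mathcal E+\delta\sqrt r\,\mathbb B\subseteq2\mathcal E$. Since $\operatorname{vol}(\sqrt r\,\mathbb B)\le(2\pi e)^{r/2}$, and $9x\le\exp(3x)$ for $x\ge1$,
$$
\operatorname{tr}P\le\frac{\operatorname{vol}(2\mathcal E)}{\delta^r}\le\prod_{j}\frac{9|\lambda_j|}{\delta}\le\exp(3/\delta).
$$

*Approximation.* The matrix $Q$ with rows $w_ic_i$ satisfies $PQ=Q$, and $U\Lambda$ has rows $w_i\phi_i$. Hence
$$
\Lambda U^\top(I-P)U\Lambda\preceq(U\Lambda-Q)^\top(U\Lambda-Q)=\sum_iw_i^2(\phi_i-c_i)(\phi_i-c_i)^\top.
$$
Each $\phi_i-c_i$ is uniform on a centered cube, so the right side has expectation $\delta^2I/12$. As $(I-K)^2\preceq I-K$, we get $\|(I-K)U\Lambda\|\le\delta/\sqrt{12}$. Therefore $\|C-KCK\|\le2\delta/\sqrt{12}+2\|E\|\le3\delta$. ∎

**Proof of Theorem 1(i).** Put $h(C)=\max_{Y\in\mathcal D}\langle C,Y\rangle$. By the minimax theorem, the distance from $X$ to $\mathcal D$ in any norm is the maximum of $\langle C,X\rangle-h(C)$ over the dual unit ball.

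The matrix $(I+\mathbf 1\mathbf 1^\top)/(2n)$ is a Slater point. So for each $C$ there is a symmetric $N\ge0$ with $C+N\preceq h(C)I$. By Perron–Frobenius,
$$
\|N\|=\lambda_{\max}(N)\le h(C)+\|C\|\le2\|C\|. \tag{5}
$$
It follows that $\langle C,X\rangle-h(C)\le-\langle N,X\rangle\le2\sqrt n\|C\|\varepsilon$. This proves the bound $2\sqrt n\,\varepsilon$ in nuclear norm, and hence in every Schatten norm.

We next bound the spectral distance by $11/\ell$. If $n\le1/\varepsilon$, it is at most $2\sqrt\varepsilon\le2/\ell$ by the bound just proved.

Suppose $n>1/\varepsilon$ and $\|C\|_*\le1$. Take $K$ from Lemma 5 with $\delta=3/\ell$. Then $KNK\ge0$ entrywise, and $\|KNK\|_F\le2\sqrt{\operatorname{tr}K}\le2/\sqrt\varepsilon$. Also $h(C)\ge\operatorname{tr}C/n\ge-\varepsilon$ and $0\le\operatorname{tr}(KXK)\le1$. Thus
$$
\begin{aligned}
\langle C,X\rangle&\le3\delta+\langle C,KXK\rangle\\
&\le3\delta+h(C)\operatorname{tr}(KXK)-\langle KNK,X\rangle\\
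&\le h(C)+9/\ell+\varepsilon+2\sqrt\varepsilon\ \le\ h(C)+11/\ell.
\end{aligned}
$$
Finally, $\|X-Y\|_*\le2$ for all $Y\in\mathcal D$. The inequality $\|Z\|_{(s)}\le\|Z\|_*^{1/s}\|Z\|^{1-1/s}$ gives the claim. ∎

The lower bounds rest on one observation. Let $T$ be symmetric and entrywise nonnegative with $\|T\|\le1$. Let $\Pi$ be an orthogonal projector with $T\Pi=-\Pi$. Then $\Pi\preceq(I-T)/2$, so
$$
\langle\Pi,Y\rangle\le\tfrac12\qquad\text{for all }Y\in\mathcal D. \tag{6}
$$
These hypotheses are preserved when $T$ and $\Pi$ are padded with zeros.

**Lemma 6 (An almost feasible matrix).** *Let $m\ge7$, $n=2^m$ and $r=6m$. There is a rank-$r$ projector $\Pi$ of the kind above, with $\Pi\mathbf e=0$ and constant diagonal, such that*
$$
X^\circ=\frac13\mathbf e\mathbf e^\top+\frac2{3r}\Pi\in\Delta
\quad\text{satisfies}\quad
\|X^\circ_-\|_F=\frac1{3\sqrt n},\qquad\langle\Pi,X^\circ\rangle=\frac23.
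$$

*Proof.* Index the coordinates by $\mathbb F_2^m$. Choose a uniformly random $r$-element subset $\mathcal H$ of $\{a:a_1=1\}$, which is possible because $6m\le2^{m-1}$. Put $b(x)=r^{-1}\sum_{a\in\mathcal H}(-1)^{a\cdot x}$.

For $x\notin\{0,e_1\}$, the mean of $b(x)$ is zero. Hoeffding's inequality for sampling without replacement gives $\Pr[b(x)<-1/2]\le\exp(-r/8)$. Since $2^m\exp(-r/8)<1$, we can fix $\mathcal H$ with $b(x)\ge-1/2$ for all $x\ne e_1$. Note that $b(e_1)=-1$.

Let $\Pi$ project onto the characters indexed by $\mathcal H$, so that $\Pi_{xy}=(r/n)\,b(x+y)$. The permutation $T:x\mapsto x+e_1$ satisfies $T\Pi=-\Pi$. The entries $X^\circ_{xy}=(1+2b(x+y))/(3n)$ are nonnegative, except for the $n$ entries with $x+y=e_1$. Each of those equals $-1/(3n)$. ∎

**Proof of Theorem 1(ii).** Take the least $m$ with $2^m\ge\varepsilon^{-2}$. Then $m\ge7$ and $r\le24\ell$. Pad $X^\circ$ and $\Pi$ with zeros to dimension $n$. For $Y\in\mathcal D$, (6) and Hölder's inequality give
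$$
\tfrac16\le\langle\Pi,X^\circ-Y\rangle\le r^{1-1/s}\|X^\circ-Y\|_{(s)}.\qquad∎
$$

**Remark (Dual norm).** For $f=-\langle\Pi,\cdot\rangle/\sqrt r$, inserting $X^\circ$ in (1) gives $\|y^\star\|_F\ge\frac12\sqrt{n/r}$. By (5), every linear objective of unit Frobenius norm has $\|y^\star\|_F\le2\sqrt n$.

**Remark (Linear error bound).** The factor $\sqrt n$ in Theorem 1(i) is also sharp. For even $n\ge4$ and small $\tau>0$, let
$$
X_{ij}=\tfrac1n\big[(\tfrac12-\tau)+(\tfrac12+\tau)\cos(2\pi(i-j)/n)\big].
$$
Only antipodal entries are negative, so $\|X_-\|_F=2\tau/\sqrt n$. Apply (6) with the shift by $n/2$ and the rank-two projector $\Pi_{ij}=\frac2n\cos(2\pi(i-j)/n)$. The Frobenius distance to $\mathcal D$ is then at least $\tau/\sqrt2=\sqrt{n/8}\,\|X_-\|_F$.

## Appendix B: Convergence Rate of SHCGM

**Lemma 7 (Comparison with an infeasible point).** *Run (3) with $\alpha\in\{2,9\}$, a linear $f$ and exact gradients. If $X^\circ\in\Delta$ and $\operatorname{dist}(AX^\circ,\mathcal K)^2\le1/k$, then*
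$$
f(X_{k+1})\le f(X^\circ)+\frac{11(1+\|A\|^2)}{\beta_0\sqrt k}.
$$

*Proof.* The function $\rho(X)=\operatorname{dist}(AX,\mathcal K)$ is convex, and $\rho(X^\circ)^2\le\eta_t$ for $t\le k$. Hence
$$
\langle\nabla\varphi(X),X^\circ-X\rangle\le\rho(X)\big(\rho(X^\circ)-\rho(X)\big)\le\eta_t-\tfrac32\varphi(X).
$$
Put $E_t=f(X_{t+1})-f(X^\circ)+\varphi(X_{t+1})/\beta_t$. Smoothness and the optimality of $U_t$ give
$$
E_t\le(1-\eta_t)\big(f(X_t)-f(X^\circ)\big)+\big(1-\tfrac32\eta_t\big)\frac{\varphi(X_t)}{\beta_t}+\frac{\eta_t^2(1+\|A\|^2)}{\beta_t}.
$$
For $t\ge2$ we have $\beta_t/\beta_{t-1}\ge1-\eta_t/2$, so $(1-\frac32\eta_t)/\beta_t\le(1-\eta_t)/\beta_{t-1}$. With $\tau=t+\alpha-1$ and $b=\alpha^2(1+\|A\|^2)/\beta_0$, this yields
$$
E_t\le(1-\alpha/\tau)E_{t-1}+b\,\tau^{-3/2},
$$
where the first term is absent for $t=1$. Since $(1-\alpha/\tau)/\sqrt{\tau-1}\le(1-(\alpha-1)/\tau)/\sqrt\tau$, induction gives $E_t\le b/((\alpha-1)\sqrt\tau)$. Finally, $\alpha^2/(\alpha-1)\le11$. ∎

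**Proof of Theorem 2(i).** Let $\varepsilon_k=\operatorname{dist}(AX_{k+1},\mathcal K)$. Since $|f-f^\star|\le\sqrt2$ on $\Delta$, (4) gives $\mathbb E\varepsilon_k^2=\mathcal O(k^{-1/2})$. Markov's inequality gives
$$
\Pr[\varepsilon_k>k^{-1/8}]=\mathcal O(k^{-1/4}). \tag{7}
$$
By Theorem 1, the expected Frobenius distance from $X_{k+1}$ to $\mathcal D$ is $\mathcal O(1/\sqrt{\log k})$. This distance also bounds $(f^\star-f(X_{k+1}))_+$. Conclude with (4) and the identity $|x|=x+2(-x)_+$. ∎

**Proof of Theorem 2(ii).** Let $m=\lceil\log_2k\rceil$ and $r=6m$.

*Mild penalty: $\beta_0\sqrt k\ge264\sqrt r$.* Take $C=-\Pi/\sqrt r$ from Lemma 6, padded with zeros. By (6) and Lemma 7,
$$
f^\star-f(X_{k+1})\ge\frac1{6\sqrt r}-\frac{22}{\beta_0\sqrt k}\ge\frac1{12\sqrt r}.
$$

*Stiff penalty: $\beta_0\sqrt k<264\sqrt r$.* Put $c=1/(800\sqrt r)$. For $t\le k$ we then have $\eta_t/\beta_t\ge1/(\beta_0\sqrt k)>3c$. Let $P_\pm$ be the projector onto $e_1\pm e_2$, and take
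$$
C=-cP_--\tfrac34c\,e_3e_3^\top+c'e_4e_4^\top,
$$
where $c'>0$ makes $\|C\|_F=1$. The matrix $e_3e_3^\top$ is feasible, so $f^\star\le-3c/4$.

We claim that $U_t=P_-$ for odd $t$ and $U_t=P_+$ for even $t$. As long as this holds,
$$
X_{t+1}=\frac{1+h_t}2P_++\frac{1-h_t}2P_-,\qquad h_t=(-1)^t\eta_tb_t,
$$
where $b_1=1$, $b_t=1-\kappa_tb_{t-1}$ and $\kappa_t=(t-1)/(t+\alpha-2)$. For $\alpha\ge2$ we have $\kappa_{t+1}(2-\kappa_t)\le1$. Induction therefore gives $1/2\le b_t\le1-\kappa_t/2$.

At odd $t$, the iterate $X_t$ is nonnegative. The oracle sees $C$ and returns $P_-$. At even $t$, it sees
$$
C-\frac{|h_{t-1}|}{2\beta_t}(P_+-P_-),\qquad\text{with}\quad\frac{|h_{t-1}|}{2\beta_t}\ge\frac{\eta_t}{4\beta_t}>\frac{3c}4.
$$
Its unique answer is $P_+$, which proves the claim.

As $|h_k|\le\eta_k\le1/4$, we get $f(X_{k+1})\ge-5c/8$. Hence $f(X_{k+1})-f^\star\ge c/8$. ∎

**Lemma 8 (Repairing row sums).** *In problem (2), every $Y\in\mathcal D$ satisfies $f^\star\le f(Y)+3(q+1)\|qY\mathbf e-\mathbf e\|$.*

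*Proof.* Put $Z=qY$ and $\mu=(q+1)\|Z\mathbf e-\mathbf e\|$. It suffices to find a doubly nonnegative $Z'$ with
$$
Z'\mathbf 1=\mathbf 1,\qquad\operatorname{tr}Z'\le q,\qquad\langle D,Z'\rangle\le\langle D,Z\rangle+3\mu n.
$$
Indeed, mixing $Z'$ with $I$ raises its trace to $q$ without raising its cost. If $\mu=0$, take $Z'=Z$. If $\mu\ge1/2$, take $Z'=\mathbf e\mathbf e^\top$.

Otherwise let $\rho=Z\mathbf 1$, let $Q=\operatorname{Diag}(1/\max\{1,\rho_i\})$, and put $u=\mathbf 1-QZQ\mathbf 1\ge0$. We have $u=(\mathbf 1-Q\rho)+QZ(\mathbf 1-Q\mathbf 1)$. Both vectors in parentheses have norm at most $\|\rho-\mathbf 1\|$, and $\|Z\|\le q$. So $\|u\|\le\mu\sqrt n$.

Set $\tau=2\mu$, $v=(1-\tau)u+\tau\mathbf 1$, and
$$
Z'=(1-\tau)QZQ+\frac{vv^\top}{\mathbf 1^\top v}.
$$
This matrix is doubly nonnegative with unit row sums. Since $\mathbf 1^\top v\ge\tau n$ and $\|v\|^2\le\tau\mathbf 1^\top v+\|u\|\|v\|$,
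$$
\operatorname{tr}Z'\le(1-\tau)q+\tau+\mu(\mu+\tau)/\tau\le q.
$$
Finally, $QZQ\le Z$ entrywise and $0\le D_{ij}\le1$. The cost therefore rises by at most $\mathbf 1^\top v\le3\mu n$. ∎

**Proof of Theorem 3.** The matrix $D$ has zero trace and is negative semidefinite on $\mathbf 1^\perp$. Hence $\|D\|_*=2\lambda_{\max}(D)\le2n$.

Suppose $X\in\Delta$ and $\operatorname{dist}(AX,\mathcal K)\le\varepsilon<1$. Theorem 1 gives $Y\in\mathcal D$ with $\|X-Y\|\le\delta:=11/\log(1/\varepsilon)$. By Lemma 8,
$$
f^\star-f(X)\le2q\delta+3(q+1)(\varepsilon+q\delta).
$$
Since $\|\nabla f\|_F\le q$ and $\|A\|^2\le1+q^2$, estimate (7) holds uniformly in $n$. The upper bound follows as in Theorem 2(i).

For the lower bound, use Lemma 6 with $m=\lceil\log_2k\rceil$. The matrix $(n/r)\Pi$ is the Gram matrix of $n$ unit vectors. Take these vectors, scaled by $1/2$, as the data. Then $D=\frac12(\mathbf 1\mathbf 1^\top-\frac nr\Pi)$, and every $X$ with $3X\mathbf e=\mathbf e$ satisfies
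$$
f(X)=\frac12-\frac3{2r}\langle\Pi,X\rangle.
$$
This includes $X^\circ$, so (6) gives $f^\star-f(X^\circ)\ge1/(4r)$. Now apply Lemma 7 with $\|A\|^2\le10$. ∎

## Appendix C: Convergence Rate of Row-Weighted CGM

We use two standard facts.

**Smoothing [22].** The Moreau envelope $g_\beta$ is convex, $L_g$-Lipschitz and $1/\beta$-smooth. It satisfies $g_\beta\le g\le g_\beta+\beta L_g^2/2$. Step 2 gives an unbiased gradient of $F_\beta=f+g_\beta\circ A$.

**Matrix multiplicative weights.** Let $H_1,\dots,H_k$ be symmetric, and let $M_t\in\Delta$ be proportional to $\exp(-\gamma\sum_{j<t}H_j)$. For every $X\in\Delta$,
$$
\sum_t\langle H_t,M_t-X\rangle\le\frac{\log n}\gamma+\frac\gamma2\sum_t\|H_t\|^2. \tag{8}
$$
This follows by telescoping $\log\operatorname{tr}\exp$, which is $1$-smooth in spectral norm [23].

**Lemma 9 (Moments of an atom).** *Let $U=\operatorname{atom}(V)$. Then $\mathbb EU=M$. Moreover, for $h>0$, $a=U_{ii}$ and $y=a/(h+a)$, we have $\mathbb E[ay]\le5M_{ii}\,\mathbb Ey$.*

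*Proof.* Write $\mathbb E_0$ for expectation before reweighting, and let $w=\operatorname{tr}W$. Then $\mathbb EU=\mathbb E_0W/6=M$.

The variable $w$ is a convex combination of $\chi^2_6$ variables, so Jensen's inequality gives $\mathbb E_0w^{-2}\le1/8$. The variable $W_{ii}/M_{ii}$ is $\chi_6^2$, with fourth moment $5760$. By Cauchy–Schwarz,
$$
\mathbb Ea^2=\tfrac16\mathbb E_0[W_{ii}^2/w]\le\tfrac16\sqrt{720}\,M_{ii}^2\le5M_{ii}^2.
$$
Put $d=M_{ii}$. Under the law further reweighted by $a/d$, the mean of $a$ is at most $5d$. Apply Jensen's inequality under that law to $a/(h+a)$ and to $1/(h+a)$. This gives
$$
\mathbb E[ay]\le\frac{5d^2}{h+5d},\qquad\mathbb Ey\ge\frac d{h+5d}.\qquad∎
$$

Define
$$
R_{ij}=\frac{(S_-)_{ij}}{z_iz_j},\qquad\Phi(S,z)=\|z\|^2+\frac1p\sum_{i,j}R_{ij}^p.
$$
Let $\Phi_t$ be the value after iteration $t$, so that $\Phi_0=1$. At the start of iteration $t$, the gradient of $\Phi$ in $S$ is $-N_t$.

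**Lemma 10 (Potential).** *For any sequence of atoms in $\Delta$, the following hold.*

*(a) Before and after each iteration, $\sum_jR_{ij}^p\le z_i^2$ for all $i$. Moreover, $\|N_t\|\le2$.*

*(b) $\Phi_t-\Phi_{t-1}\le-\langle N_t,U_t\rangle+4p\sum_i(U_t)_{ii}\,y_{t,i}$.*

*(c) At termination, $S+2zz^\top\ge0$, and $\sum_ty_{t,i}\le\sqrt{pk}$ for all $i$.*

*Proof.* Write $\zeta_i=z_i^2$. The weights never decrease, so $\zeta_i\ge1/n$ and
$$
(n/\zeta_i)^{1/p}\le n^{2/p}\le2. \tag{9}
$$

**(a)** The row condition holds initially. Since $S\succeq0$, we have $R_{ii}=0$. As a function of $z_i$ alone, $\Phi$ equals a constant plus
$$
z_i^2+\frac2p\,z_i^{-p}\sum_{j\ne i}(S_-)_{ij}^pz_j^{-p}.
$$
Step 5 raises $z_i$ to the minimizer of this function whenever it lies below it. This does not increase $\Phi$, and it establishes the condition for row $i$. Later increases of other weights preserve that condition.

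Hölder's inequality and (9) now give
$$
\sum_jR_{ij}^{p-1}\le n^{1/p}\zeta_i^{1-1/p}\le2\zeta_i. \tag{10}
$$
Thus $N_tz\le2z$ entrywise. As $N_t$ is symmetric and nonnegative, the Schur test gives $\|N_t\|\le2$.

**(b)** Drop the index $t$. Let $S,z,R$ denote values at the start of the iteration, and let $z'$ be the weights after step 4. Put $x_i=a_i/\zeta_i$ and $x_i'=a_i/\zeta_i'$. From
$$
\zeta_i'=\frac{\zeta_i^2+\zeta_ipa_i+p^2a_i^2}{\zeta_i+pa_i}
$$
we obtain $\max\{pa_i,\frac34(\zeta_i+pa_i)\}\le\zeta_i'\le\zeta_i+pa_i$. In particular,
$$
px_i'\le\min\{1,\tfrac43y_i\}. \tag{11}
$$
We change $z$ to $z'$ first, and then $S$ to $S+U$.

*Changing the weights.* This increases $\Phi$ by at most $\sum_i(\zeta_i'-\zeta_i)=p\sum_ia_iy_i$.

*The linear term.* The gradient of $\Phi(\cdot,z')$ at $S$ is $-N'$, where $N'_{ij}=\theta_i\theta_jN_{ij}$ and $\theta_i=(\zeta_i/\zeta_i')^{p/2}$. By Bernoulli's inequality and (11),
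$$
1-\theta_i\le\min\{1,\tfrac p2\,px_i'y_i\}\le\min\{1,py_i^2\}\le\sqrt p\,y_i.
$$
Since $y_i=px_i/(1+px_i)$ increases with $x_i$,
$$
\sqrt{x_ix_j}\,(y_i+y_j)\le\tfrac12(x_i+x_j)(y_i+y_j)\le x_iy_i+x_jy_j.
$$
Using $|U_{ij}|\le\sqrt{a_ia_j}$ and (10), we get
$$
\langle N-N',U\rangle\le\sqrt p\sum_{i,j}R_{ij}^{p-1}(x_iy_i+x_jy_j)\le4\sqrt p\sum_ia_iy_i.
$$

*The remainder.* The argument $-S_{ij}/(z_i'z_j')$ is at most $R_{ij}$, and it moves by at most $\sqrt{x_i'x_j'}\le1/p$. By Taylor's theorem and symmetry, the remainder is at most
$$
\frac p2\sum_{i,j}(R_{ij}+1/p)^{p-2}x_i'x_j'\le\frac p2\sum_i(x_i')^2\sum_j(R_{ij}+1/p)^{p-2}.
$$
By (a), Minkowski's inequality and (9), the vector $(R_{ij}+1/p)_j$ has $\ell_p$-norm at most $\zeta_i^{1/p}(1+2/p)$. Hölder's inequality then bounds the inner sum by $e^2n^{2/p}\zeta_i^{1-2/p}\le30\zeta_i$. By (11), the remainder is at most $20\sum_ia_iy_i$.

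The three coefficients sum to $p+4\sqrt p+20\le4p$. Step 5 does not increase $\Phi$, so (b) follows.

**(c)** Parts (a) and (b) give $\Phi_k\le1+k(2+4p)\le5pk$. The choice of $p$ ensures $2^{p/2}\ge nk$ and $2^{p/2}\ge5p$, so $5pkn\le2^p$. Hence $R_{ij}^p\le\zeta_i\le2^p$ at termination. This says that $S+2zz^\top\ge0$.

In each iteration,
$$
y_{t,i}^2=\frac{\zeta_i'-\zeta_i}{\zeta_i+pa_i}\le\frac{\zeta_i'-\zeta_i}{\zeta_i'}\le\log\frac{\zeta_i'}{\zeta_i}.
$$
Therefore $\sum_ty_{t,i}^2\le\log(5pkn)\le p$, and Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 4.** At termination, $S=kX_{k+1}$. The output $Y$ is positive semidefinite with unit trace, and it is nonnegative by Lemma 10(c). Thus $Y\in\mathcal D$.

We have $\|Y-X_{k+1}\|_*\le4\|z\|^2/k$, and $F$ is $G$-Lipschitz in nuclear norm on $\Delta$. Consequently,
$$
kF(Y)\le kF_\beta(X_{k+1})+4G\Phi_k+\tfrac12G\sqrt k. \tag{12}
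$$

Let $X^\star$ solve (P). The function $F_\beta$ is $L$-smooth with $L=L_f+G\sqrt k$. Smoothness and convexity give
$$
tF_\beta(X_{t+1})\le(t-1)F_\beta(X_t)+F^\star+\langle\nabla F_\beta(X_t),U_t-X^\star\rangle+L/t.
$$
Let $M_t$ be the conditional mean of $U_t$. Both $X_t$ and $M_t$ are determined by the earlier iterations. Summing and taking expectations,
$$
k\big(\mathbb EF_\beta(X_{k+1})-F^\star\big)\le\mathbb E\sum_t\langle v_t,M_t-X^\star\rangle+L(1+\log k). \tag{13}
$$

Apply Lemma 9 conditionally, with $h=z_i^2/p$, to Lemma 10(b). This gives
$$
\mathbb E\Phi_k\le1+\mathbb E\sum_t\langle B_t,M_t\rangle. \tag{14}
$$
Since $N_t\ge0$ and $X^\star\in\mathcal D$, Lemma 10(c) gives
$$
\sum_t\langle B_t,X^\star\rangle\le20p\max_i\sum_ty_{t,i}\le20p^{3/2}\sqrt k. \tag{15}
$$

Put $H_t=v_t+4GB_t$. Combining (12)–(15) and using $\frac32+\log k\le p$, we obtain
$$
k\big(\mathbb EF(Y)-F^\star\big)\le\mathbb E\sum_t\langle H_t,M_t-X^\star\rangle+80Gp^{3/2}\sqrt k+4G+(L_f+G\sqrt k)\,p.
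$$
We have $\|B_t\|\le20p+2$, so $(\mathbb E\|H_t\|^2)^{1/2}\le81pG$. By (8), the bound $\log n\le p/2$ and the choice of $\gamma$, the first term is at most $81Gp^{3/2}\sqrt k$. Finally, $4G+Gp\sqrt k\le Gp^{3/2}\sqrt k$. Dividing by $k$ proves the theorem. ∎

## Appendix D: Inexact Oracles

**Tolerance.** Suppose the implemented atom $\widetilde U\in\Delta$ can be coupled with an exact atom so that $\mathbb E\|\widetilde U-U\|_*\le\xi$, conditionally on the past. Lemma 10 holds for arbitrary atoms, so the output remains exactly feasible.

The law of the atom enters only (13) and (14). As functions of $a_i$, the quantities $a_iy_i$ and $y_i$ have Lipschitz constants at most $1$ and $pn$. The bound of Theorem 4 therefore increases by $\mathcal O(Gp^2n\xi)$, and $\xi=1/(pnk)$ suffices.

**Reweighting.** Let $Z=\operatorname{tr}\exp(-V)$. We can generate $ZW=\exp(-V/2)\Gamma\Gamma^\top\exp(-V/2)$ without knowing $Z$. For $w=\operatorname{tr}W$, we have $\mathbb E_0w=6$, and Jensen's inequality gives $\mathbb E_0w^{-2}\le1/8$ and $\mathbb E_0\exp(w/4)\le8$.

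In particular, $w\in[1,60]$ with probability at least $3/4$. The median $\widehat Z$ of $\mathcal O(\log(1/\xi))$ independent copies of $Zw$ thus lies in $[Z,60Z]$, except with probability $\xi$.

Set $h=4\log(1/\xi)$, and accept a fresh draw with probability $\min\{1,Zw/(h\widehat Z)\}$. On the event above, the accepted law has density proportional to $\min\{w,h\widehat Z/Z\}$. Since $\mathbb E_0(w-h)_+\le32\xi$, it is within $\mathcal O(\xi)$ of the target in total variation. Each trial succeeds with probability $\Omega(1/h)$. We may therefore stop after $\mathcal O(h^2)$ trials, returning a fixed rank-one atom on failure, at a further cost of $\mathcal O(\xi)$.

**Matrix exponentials.** The product $\exp(-V/2)x$ can be computed to error $\xi'\|\exp(-V/2)\|\|x\|$ with $\widetilde{\mathcal O}(\sqrt{1+\|V\|})$ matrix-vector products, with polylogarithmic dependence on $1/\xi'$ (see [24] and Section 3 of [18]).

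The normalizing trace $Zw$ is at least $\|\exp(-V)\|$ times a $\chi_6^2$ variable, so it suffices to take $\xi'$ polynomially small in $\xi/n$. Finally,
$$
\mathbb E\|V\|\le\gamma\sum_t\mathbb E\|H_t\|\le\sqrt{pk}.
$$
Each atom therefore takes $\widetilde{\mathcal O}(k^{1/4})$ matrix-vector products in expectation.
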